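# Globally Optimal Bilevel Reinforcement Learning in Polynomial Time with Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for bilevel reinforcement learning (RL) with a regularized lower level guarantee only stationary points. We show that the global optimum can be reached when the leader acts state by state and may keep a logarithmic number of public, randomly updated memory bits. The lower level is an entropy-regularized Markov decision process (MDP) or zero-sum Markov game, and it responds exactly. With $D$ unknown transition distributions, effective horizon $H$ and temperature $\tau$, our algorithm uses $\tilde O(DH^5\tau^{-2}\epsilon^{-2})$ samples and comes within $\epsilon$ of every leader strategy. We prove a matching lower bound. The running time is polynomial for action sets of fixed size, and is also polynomial in the number of actions of a single follower. Neither guarantee is possible for the static leader used in earlier work. Its optimum is NP-hard to approximate, and learning it takes $\tilde\Omega(|\mathcal S|^2)$ samples on instances where $\tilde O(|\mathcal S|)$ suffice with memory. The method also solves the penalized problem globally for unregularized and general-sum lower levels, at the sample cost of single-level RL.

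## 1 Introduction

In bilevel RL, a leader modifies the rewards or dynamics of an environment, and followers then act optimally in it. The leader is evaluated on their response. Stackelberg Markov games, reward shaping and incentive design all have this form.

Shen, Yang and Chen [1] gave a general first-order method for such problems. They replace the lower level with a penalty, relate global solutions of the penalized problem to those of the original, and prove convergence to a stationary point of the penalized objective. A stationary point need not be a global solution, so these results do not bound the leader's return. Later work has made stationary points cheaper to find but has left this gap open. We therefore ask:

> **Can bilevel RL be solved to global optimality in polynomial time, and how many samples does this take?**

The answer depends on what the leader may output. For a *static* leader, which fixes one decision per state, the problem is intractable. We let the leader also carry a weight on the follower's value. The weight resembles a penalty constant, but it can have either sign and it changes along the trajectory. Such a leader can be learned efficiently. Up to $\epsilon$, it is as good as every history-dependent leader, and in particular as good as the static global optimum.

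### 1.1 Our contributions

Table 1 summarizes the results.

| Leader | Lower level | Time | Samples |
|---|---|---|---|
| With memory | Regularized MDP or zero-sum game, exact response | Polynomial† | $\tilde\Theta(DH^5\tau^{-2}\epsilon^{-2})$ (Theorems 1, 3) |
| With memory | General-sum game, $\tau\ge0$, $\epsilon$-Nash response | Polynomial† | $\tilde O(DH^3\epsilon^{-2})$ (Theorem 2) |
| Static | Regularized MDP, exact response | NP-hard | $\tilde\Omega(D^2)$ for constant $H,\tau,\epsilon$ (Theorem 4) |

*Table 1: The cost of global $\epsilon$-optimality for a fixed number of followers. †: under Assumption 1.*

Planning with sets of achievable values is classical. The difficulty here is that a learned leader misjudges the values it promises, and the follower reacts to the true values. A sup-norm analysis of this reaction leads to $H^8$ in place of $H^5$, and uniform convergence costs another factor $|\mathcal S|$. Three ingredients remove these losses.

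- A trajectory-level robustness lemma shows that the follower's reaction amplifies value errors by only $H/\tau$.
- A calibration step turns estimated value sets into a controller whose errors scale with the variance of its own continuation values.
- An algorithmic stability argument handles the dependence between the samples and the value sets.

The results assume finite states, known rewards and a generative model. They do not cover leader parameters shared across states, or the preference-learning objective of [1].

### 1.2 Related works

**Bilevel RL.** Recent stationarity guarantees include a single-loop actor-critic method [2], an $\tilde O(\epsilon^{-2})$ sample bound [3], and an $\tilde O(\epsilon^{-3})$ bound for zero-sum lower levels [4]. In these bounds $\epsilon$ measures stationarity, whereas ours measures the gap to the global optimum.

**Learning Stackelberg equilibria.** Bai et al. [5] show that an exact unregularized response creates a gap that finitely many samples cannot close. Zhong et al. [6] treat myopic followers. Chen, Wang and Yang [7] treat entropy-regularized followers under the harder feedback model of hidden rewards. Their statistical results allow farsighted followers, but their computationally efficient algorithms require myopic ones.

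**Value sets.** Our set operator follows Abreu, Pearce and Stacchetti [8], and our planner follows the polytope approximations of [9, 10]. Marcet and Marimon [11] use a multiplier as a state variable. Letchford et al. [12] prove hardness of memoryless commitment without regularization, and apply value sets to correlated commitment. The closest works are [13, 14], which compute near-optimal history-dependent policies for finite-horizon problems with an unregularized agent. Gan et al. [14] also obtain $\tilde O(T^{2/3})$ regret with approximately incentive-compatible policies. To our knowledge, no earlier work efficiently learns a global optimum against an exactly responding farsighted follower, or finds the minimax rate for doing so.

**Generative models.** We adapt the total-variance argument of [15]. For MDPs, the dependence between samples and the plug-in solution can be handled by covering one scalar value [16]. Here that scalar becomes a convex set, and we use the stability inequality of [17] instead.

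## 2 Problem Formulations

### 2.1 Bilevel reinforcement learning formulation

Let $\mathcal S$ be a finite state space, $\mathcal A$ a finite set of joint follower actions and $\rho$ an initial distribution. Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. At state $s$ the leader selects $x$ from a compact menu $\mathcal X_s$. This determines its reward $\ell_x(s,a)\in[0,1]$, the lower-level reward $r_x(s,a)\in[0,1]$, and the transition
$$P_x(\cdot|s,a)=\sum_{j=1}^D\mu_x(j|s,a)\,p_j .$$
The rewards and the probability weights $\mu_x$ are known and continuous in $x$. The *model* $P=(p_1,\dots,p_D)$, with rows $p_j\in\Delta(\mathcal S)$, is unknown. A *sample* is one draw from a row chosen by the learner.

**The leader.** A *strategy* $\sigma$ operates as follows. At time $t$ the leader sees $s_t$ and all earlier states, signals, actions and row indices $j$. It draws a public signal from a finitely supported distribution, and then selects $x_t\in\mathcal X_{s_t}$ as a function of the history and the signal. Strategies are defined on all histories, including those of probability zero.

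A *node* $h$ is a history ending with a signal, and $h'$ denotes the next node. A strategy is *static* if it uses no signals and always selects the same $x_s$ at $s$. The leader commits to $\sigma$, so the followers face a discounted problem whose states are the nodes.

**The lower level.** Let $\mathcal A=\mathcal A_1\times\mathcal A_2$, where $|\mathcal A_2|=1$ gives a single follower. We assume $\tau>0$ and $\tau\max\{1,\ln|\mathcal A|\}\le1$, so the regularizer does not exceed the reward range. For $q\in\mathbb R^{\mathcal A}$ define
$$\varphi_q(\pi_1,\pi_2)=\pi_1^\top q\,\pi_2-\tau\,\mathrm{KL}(\pi_1\|\mathrm{unif})+\tau\,\mathrm{KL}(\pi_2\|\mathrm{unif}).$$
Let $\mathrm{val}(q)$ be its max-min value, and let $\pi[q]\in\Delta(\mathcal A)$ be the product of its unique saddle strategies.

Player 1 maximizes and player 2 minimizes the expected discounted sum of the stage payoffs $\varphi_{r_{x_t}(s_t,\cdot)}$. Their equilibrium is $\pi(h)=\pi[q(h,\cdot)]$, where $(v,q)$ is the unique bounded solution of
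$$v(h)=\mathrm{val}(q(h,\cdot)),\qquad q(h,a)=r_x(s,a)+\gamma\,\mathbb E[v(h')|h,a].$$
Here $s$ and $x$ are the state and decision at $h$. The bilevel problem is
$$\sup_\sigma\ J(\sigma):=\mathbb E^{\sigma,\pi}\sum_{t\ge0}\gamma^t\ell_{x_t}(s_t,a_t),\qquad\pi\text{ the exact response to }\sigma\text{ in the true model}.\tag{2.1}$$
Restricted to static strategies, this is the problem of [1] with $\mathcal X=\prod_s\mathcal X_s$, tabular followers, and the leader's return as the upper-level objective.

### 2.2 Applications of bilevel reinforcement learning

**Stackelberg Markov game.** The menu is the simplex over the leader's action set $\mathcal A_l$. There is one row for each state and action profile, so $D=|\mathcal S||\mathcal A_l||\mathcal A|$.

**Reward shaping and incentive design.** The decision $x$ is a vector of bonuses, and $\ell_x$ is the task reward net of their cost, rescaled to $[0,1]$. The dynamics do not depend on $x$, so $D=|\mathcal S||\mathcal A|$.

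The following assumption is used only for running times.

**Assumption 1.**

(a) Each menu is an explicit finite list, or a simplex or box of fixed dimension on which $\ell,r,\mu$ are Lipschitz with polynomially bounded constants.

(b) Either $|\mathcal A|$ is fixed, or the problem is (2.1) with a single follower.

Running times count real arithmetic operations, including $\exp$ and $\ln$.

## 3 Value-Set Reformulation of Bilevel RL

### 3.1 Value sets and their contraction property

Give each node the *label* $y(h)=(v(h),u(h))$, where $u(h)$ is $\tau/H$ times the leader's return from $h$. Labels lie in the box $Y=[0,H]\times[0,\tau]$. We write $k=2$ for their dimension and use superscripts for coordinates. For $z=(z_a)_a\in Y^{\mathcal A}$ let
$$\Phi_{s,x}(z)=\Big(\mathrm{val}(q),\ \big\langle\pi[q],\ \tfrac\tau H\ell_x(s,\cdot)+\gamma z^u\big\rangle\Big),\qquad q=r_x(s,\cdot)+\gamma z^v .$$
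This lies in $Y$ because $\min q\le\mathrm{val}(q)\le\max q$. The labels of every strategy satisfy
$$y(h)=\Phi_{s,x}\big((\mathbb E[y(h')|h,a])_a\big).\tag{3.1}$$

The *value set* $\mathcal C_P(s)$ consists of the expected initial labels of all strategies started at $s$. Its support function is
$$W_P(s,\theta)=\sup_{y\in\mathcal C_P(s)}\langle\theta,y\rangle,\qquad\|\theta\|_1=1.$$
For a family $\mathcal C$ of nonempty compact convex subsets of $Y$, write $P_x\mathcal C(s,a)=\sum_{s'}P_x(s'|s,a)\,\mathcal C(s')$ and
$$(\mathcal T_P\mathcal C)(s)=\mathrm{conv}\{\Phi_{s,x}(z):x\in\mathcal X_s,\ z_a\in P_x\mathcal C(s,a)\text{ for all }a\}.$$

**Lemma 1 (Contraction).** *There is a norm with $\|\cdot\|_*\le\|\cdot\|_\infty\le4H\|\cdot\|_*$ for which the following hold.*

*(a) $\|\Phi_{s,x}(z)-\Phi_{s,x}(z')\|_*\le(1-\frac1{2H})\max_a\|z_a-z_a'\|_*$. Also, $\Phi_{s,x}$ is $3$-Lipschitz in the sup norm.*

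*(b) $\mathcal T_P$ contracts by the same factor in the associated Hausdorff distance, and its fixed point is $\mathcal C_P$.*

The proof is in Appendix B.1.

### 3.2 Robustness to the lower-level response

A learned strategy satisfies (3.1) only approximately. Fix a strategy and a model, and write $\mathrm{sd}$ for standard deviation. A map $\hat y$ from nodes to $Y$ is *$(\alpha,b)$-consistent* if $\hat y(h)=\Phi_{s,x}(z(h,\cdot))$ for some points $z(h,a)\in Y$ that satisfy, in every coordinate $i$,
$$\big|z^i(h,a)-\mathbb E[\hat y^i(h')|h,a]\big|\le\alpha\,\mathrm{sd}\big(\hat y^i(h')\,|\,h,a\big)+b .\tag{3.2}$$

**Lemma 2 (Robustness).** *Suppose $\hat y$ is $(\alpha,b)$-consistent and $\eta:=\alpha H^{3/2}+bH\le1$. Then the true labels satisfy $\|y(h)-\hat y(h)\|_\infty\le51\eta$ at every node.*

The proof is in Appendix B.2. The quantity $\eta$ is the usual error of policy evaluation. In view of the scaling of $u$, the leader's return is off by only $O(H\eta/\tau)$, although the followers re-optimize at every node.

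## 4 A Globally Optimal Bilevel RL Algorithm

Fix a batch size $N$ and put $\xi=1/N$. Let $\Theta$ be a $(\xi/H)$-net, in $\ell_1$, of the unit $\ell_1$-sphere of $\mathbb R^k$. We take it to contain the coordinate vectors and to have size $O(HN)^k$. The leader's memory will be an element of $\Theta$.

### 4.1 Planning

A *table* for $P$ assigns to each $(s,\theta)\in\mathcal S\times\Theta$ a decision $x=x(s,\theta)$, points $z_a(s,\theta)\in Y$, and the label $y(s,\theta)=\Phi_{s,x}(z(s,\theta))$. These must satisfy
$$\mathrm{dist}_\infty\big(z_a(s,\theta),\,P_x\mathcal C_P(s,a)\big)\le\xi,\qquad|\langle\theta,y(s,\theta)\rangle-W_P(s,\theta)|\le\xi .\tag{4.1}$$

**Lemma 3 (Planning).** *Every model has a table. Under Assumption 1, one can be computed in time polynomial in $H$, $N$, $1/\tau$ and the size of the instance.*

The proof is in Appendix C.1.

### 4.2 Calibration

We next choose memory transitions that deliver the points $z_a$ under a second model $P'$. Fix $(s,\theta,a)$ and write $\mu_j=\mu_{x(s,\theta)}(j|s,a)$. We seek $\kappa=\kappa(\cdot|s,\theta,a)\in\Delta(\Theta)$ such that, in every coordinate $i$,
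$$\Big|z_a^i(s,\theta)-\sum_{\theta',j}\kappa(\theta')\mu_j\,p_j'\cdot y^i(\cdot,\theta')\Big|\le\alpha\sum_{\theta',j}\kappa(\theta')\mu_j\,\mathrm{sd}_{p_j'}\big(y^i(\cdot,\theta')\big)+b .\tag{4.2}$$
This is a linear program in $\kappa$.

The solutions define a *controller*. It announces $\theta_t$, plays $x(s_t,\theta_t)$, and draws $\theta_{t+1}\sim\kappa(\cdot|s_t,\theta_t,a_t)$. The standard deviation of a mixture is at least the average standard deviation of its components. Hence (4.2) makes the table's labels $(\alpha,b)$-consistent for this controller under $P'$.

**Lemma 4 (Calibration).** *Take a table for $P$ and let $\alpha\le1$. Suppose that for all $j$ and $\theta\in\Theta$,*
$$(p_j-p_j')\cdot W_P(\cdot,\theta)\le\alpha\,\mathrm{sd}_{p_j'}\big(W_P(\cdot,\theta)\big)+b-6\xi .$$
*Then (4.2) is feasible for every $(s,\theta,a)$.*

The proof is in Appendix C.2.

### 4.3 The algorithm and its global optimality

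For a failure probability $\delta$ and large universal constants $C_0,C_1$, set
$$\iota=C_1k\ln\frac{2D|\mathcal S|HN}{\delta},\qquad\alpha_0=C_0\sqrt{\frac\iota N},\qquad b_0=\frac{C_0^2H^2\iota^2}N,\qquad\eta_N=3\alpha_0H^{3/2}+13b_0H .$$

> **Algorithm 1: Plan and calibrate**
>
> 1. Draw two independent batches of $N$ samples from each row. Let $\hat P$ and $\tilde P$ be the empirical models.
> 2. Compute a table for $\hat P$.
> 3. Solve the programs (4.2) with $P'=\tilde P$, $\alpha=2\alpha_0$ and $b=10b_0$.
> 4. Return the resulting controller, with initial memory $\theta_0=(0,1)$.

The function $W_{\hat P}$ depends on the first batch, so Bernstein's inequality does not apply to it. By Lemma 2, however, one sample changes it by only $O(H^2/N)$, and this suffices.

**Lemma 5 (Plug-in concentration).** *Let $N\ge2H^2$. For each $j$ and $\theta$, with probability at least $1-(2|\mathcal S|+3)e^{-\iota}$,*
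$$|(\hat p_j-p_j)\cdot W_{\hat P}(\cdot,\theta)|\le\alpha_0\,\mathrm{sd}_{p_j}\big(W_{\hat P}(\cdot,\theta)\big)+b_0 .$$

**Lemma 6 (Accuracy in all directions).** *Suppose $\eta_N\le1$. With probability at least $1-\delta$, step 3 is feasible and the following hold for all $s$ and $\theta\in\Theta$.*

*(a) The true label of the controller started at $(s,\theta)$ is within $51\eta_N$ of $y(s,\theta)$ in the sup norm.*

*(b) $\langle\theta,y(s,\theta)\rangle\ge W_P(s,\theta)-53\eta_N$.*

See Appendices C.3 and C.4 for the proofs. Our main result follows.

**Theorem 1 (Global optimality).** *Let $\epsilon\in(0,H]$. For a suitable $N=\tilde O(H^5\tau^{-2}\epsilon^{-2})$, Algorithm 1 uses $2DN$ samples and returns a controller $\hat\sigma$ with $O(\log N)$ bits of memory. With probability at least $1-\delta$,*
$$J(\hat\sigma)\ \ge\ \sup_\sigma J(\sigma)-\epsilon\ \ge\ \sup_{\sigma\ \mathrm{static}}J(\sigma)-\epsilon .$$
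*Under Assumption 1, the running time is polynomial in the size of the instance, $H$, $1/\tau$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* For $N\ge H^3\iota^2$ we have $\eta_N=O(\iota\sqrt{H^3/N})$. We can therefore choose $N$ of the stated order with $104\eta_N\le\tau\epsilon/H\le1$. Apply Lemma 6 with $\theta=(0,1)$ and average over $s\sim\rho$. This gives $\frac\tau HJ(\hat\sigma)\ge\frac\tau H\sup_\sigma J(\sigma)-104\eta_N$. The running time follows from Lemma 3 and the size of the programs (4.2). ∎

When the model is known, taking $\hat P=\tilde P=P$ gives a deterministic approximation scheme with the same running time.

## 5 Bilevel RL with Lower-level General-sum Games

### 5.1 Formulation

Now let there be $n$ followers, with $\mathcal A=\prod_i\mathcal A_i$. Follower $i$ receives $r^i_x(s,a)\in[0,1]$ and pays $\tau\,\mathrm{KL}(\pi_i\|\mathrm{unif})$ at each step. We allow $\tau=0$ and keep $\tau\ln|\mathcal A|\le1$. Equilibria need not be unique, so as in [1] the leader selects among them. Formally, its decision also includes a public recommendation $(\pi_1,\dots,\pi_n)\in\prod_i\Delta(\mathcal A_i)$.

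Let $J$ and $V_i$ be the returns of the leader and of follower $i$ when all recommendations are followed. Let $B_i$ be the best return of follower $i$ when only the others follow them. Define
$$\psi(\sigma)=\sum_{i=1}^n\big(B_i(\sigma)-V_i(\sigma)\big)\ge0 .$$
This is the Nikaido–Isoda function, and for $n=1$ it is the value penalty of [1]. A static decision together with any of its stationary Nash equilibria has $\psi=0$.

### 5.2 Global solution of the penalized problem

We use labels $(J,V_1,\dots,V_n,B_1,\dots,B_n)\in Y=[-H,H]^k$, with $k=2n+1$. They satisfy (3.1) for a map whose coordinates all have the form
$$\Phi^i_{s,x}(z)=\max_{\pi\in\Pi^i}\big\{\langle\pi,\,\bar r^i+\gamma z^i\rangle-c^i(\pi)\big\}.\tag{5.1}$$
Here $\bar r^i$ and $c^i$ are the reward and regularizer of that coordinate, both with values in $[0,1]$. For $J$ and the $V$ coordinates, $\Pi^i$ contains only the recommendation. For a $B$ coordinate, it contains that follower's unilateral deviations.

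**Lemma 7.** *Lemmas 1–6 hold in this setting, with no dependence of the running time on $1/\tau$.*

**Theorem 2 (General-sum lower level).** *Let $\epsilon\in(0,1]$. Run Algorithm 1 with a suitable $N=\tilde O(n^4H^3\epsilon^{-2})$. With probability at least $1-\delta$, each of the following can be achieved by choosing the distribution of the initial memory through a linear program.*

*(a) For any $\lambda\ge0$,*
$$J(\hat\sigma)-\lambda\psi(\hat\sigma)\ge\sup_\sigma\{J(\sigma)-\lambda\psi(\sigma)\}-(1+\lambda)\epsilon .$$

*(b) For any $\psi_0\ge0$ such that some strategy has $\psi\le\psi_0$,*
$$\psi(\hat\sigma)\le\psi_0+\epsilon,\qquad J(\hat\sigma)\ge\sup\{J(\sigma):\psi(\sigma)\le\psi_0\}-\epsilon .$$

*For fixed $n$, the running time is polynomial under Assumption 1.*

The proofs are in Appendix D. For fixed $n$, the total of $\tilde O(DH^3\epsilon^{-2})$ samples is the minimax rate of single-level RL [15, 16].

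## 6 Lower Bounds

The first result shows that Theorem 1 is optimal in $D$, $H$, $\tau$ and $\epsilon$ simultaneously, up to logarithms.

**Theorem 3 (Minimax lower bound).** *There is a universal $c>0$ with the following property. Let $\gamma\in[\frac12,1)$, $\tau\in(0,1]$, $0<\epsilon\le cH$, $m\ge1$ and $L\ge2$. Consider Stackelberg Markov games with $2m+2$ states, $L$ leader actions and two follower actions, so that $D=\Theta(mL)$.*

*Suppose an adaptive algorithm uses at most $M$ samples and, on every such game, returns with probability at least $0.99$ a strategy within $\epsilon$ of the static optimum. The returned strategy may depend on the history arbitrarily. Then $M\ge cDH^5\tau^{-2}\epsilon^{-2}$.*

The second result shows that the output of Theorem 1 cannot be made static.

**Theorem 4 (Static leaders).** *Let $\gamma=\frac12$ and let there be a single follower.*

*(a) Even with a known model, two leader actions and $1/\tau=O(\log|\mathcal S|)$, it is NP-hard to find a static strategy within $1/|\mathcal S|$ of the static optimum. For every fixed $c>0$, it is also NP-hard to find one within a factor $|\mathcal S|^{1-c}$.*

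*(b) There are a constant $\epsilon_0>0$ and a family of games with $\tau=1$, two follower actions and $D\le2|\mathcal S|$ with the following property. Returning a static strategy within $\epsilon_0$ of the static optimum, with probability at least $2/3$, requires $\Omega(|\mathcal S|^2/\log|\mathcal S|)$ samples.*

The proofs are in Appendix E. The instances in (a) satisfy Assumption 1. On the instances in (b), Theorem 1 needs only $\tilde O(|\mathcal S|)$ samples, and this separation uses no complexity assumption.

## 7 Concluding Remarks

A leader with a small public memory can solve bilevel RL globally. Against an exact regularized response, the minimax sample cost is $(H/\tau)^2$ times that of single-level RL. Against an approximate equilibrium, the single-level cost suffices. Requiring a static leader makes the problem harder both computationally and statistically.

Our polynomial running times have large exponents, which grow with the dimension of the menus and, for several followers, with $|\mathcal A|$. Practical planners and learning without a generative model remain open.

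# Appendix

## A Preliminary results

**Hellinger distance.** For laws on a countable set, let $d(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. Then $d^2\le\mathrm{KL}$, and Cauchy–Schwarz gives
$$|\mathbb E_\nu F-\mathbb E_{\nu'}F|\le d(\nu,\nu')\big(\|F\|_{L^2(\nu)}+\|F\|_{L^2(\nu')}\big).\tag{A.1}$$
Given four laws $\pi,\hat\pi,\pi^+,\pi^-$, put $K^\pm=\mathrm{KL}(\pi^\pm\|\pi)+\mathrm{KL}(\pi^\pm\|\hat\pi)$ and $K=K^++K^-$. Then
$$d(\pi,\hat\pi)\le\sqrt K,\qquad d(\pi^+,\pi^-)\le\sqrt K .\tag{A.2}$$
Indeed, each diagonal of the quadrilateral $\pi,\pi^+,\hat\pi,\pi^-$ is at most half its perimeter. Half the perimeter is at most the root of the sum of the squared sides.

**Stopped trajectories.** Let $T$ be an independent time with $\Pr(T\ge t)=\gamma^t$. Then $\mathbb E(T+1)^2\le2H^2$, and an expected discounted sum equals the expected sum over $t\le T$. Given an initial node, we identify a policy with the law of $(h_0,a_0,\dots,h_T,a_T)$. The chain rule reads
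$$\mathrm{KL}(\pi\|\pi')=\mathbb E^\pi\sum_t\gamma^t\,\mathrm{KL}\big(\pi(h_t)\|\pi'(h_t)\big).$$

**Lemma 8 (Accumulated error).** *Let $f$ be a function of nodes with $|f|\le H$. Suppose $|e(h,a)|\le\alpha\,\mathrm{sd}(f(h')|h,a)+b$, and put $\eta=\alpha H^{3/2}+bH$. Let $\pi$ satisfy $\gamma\mathbb E^\pi[f(h')|h]\ge f(h)-3$ at all nodes, or $\gamma\mathbb E^\pi[f(h')|h]\le f(h)+3$ at all nodes. Then, from any initial node, $Z=\sum_{t\le T}|e(h_t,a_t)|$ satisfies $\mathbb E^\pi Z\le5\eta$ and $\|Z\|_{L^2(\pi)}\le8\eta$.*

*Proof.* Replacing $f$ by $-f$ if necessary, assume the first condition. Put $g=f+H\in[0,2H]$. Since $(1-\gamma)|f|\le1$, we have $\mathbb E[g(h')|h]\ge\max\{g(h)-4,0\}$. The square of this expectation is therefore at least $g(h)^2-16H$, and
$$\mathrm{Var}(f(h')|h)\le\mathbb E[g(h')^2|h]-g(h)^2+16H .$$
Summing with weights $\gamma^t$ gives
$$\mathbb E\sum_t\gamma^t\,\mathrm{Var}(f(h_{t+1})|h_t)\le4H^2+16H^2 .$$
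Conditioning also on $a_t$ can only reduce the expected variance. By Cauchy–Schwarz, $\mathbb EZ\le\alpha\sqrt{20H^3}+bH\le5\eta$.

Write $e_t=e(h_t,a_t)$. Each $|e_t|$ is at most $\eta$, and the first-moment bound holds from every node. Hence
$$\mathbb EZ^2\le2\,\mathbb E\sum_{t\le T}|e_t|\sum_{t\le t'\le T}|e_{t'}|\le2\cdot5\eta\cdot6\eta\le(8\eta)^2 .\qquad∎$$

**Concentration.** Let $\hat p$ be the empirical law of $N$ draws from $p$, and fix $f$ with $|f|\le H$. Bernstein's inequality and [18, Theorem 10] give, with probability at least $1-4e^{-\iota}$,
$$|(\hat p-p)\cdot f|\le\sqrt{2\iota/N}\,\mathrm{sd}_p(f)+2H\iota/N,\qquad|\mathrm{sd}_{\hat p}(f)-\mathrm{sd}_p(f)|\le\alpha_0H .\tag{A.3}$$

We also use the following case of the main moment bound of [17]. Let $g_1,\dots,g_N$ be functions of independent variables $Z_1,\dots,Z_N$. Suppose that $\mathbb E[g_i|Z_i]=0$ and $\mathbb E[g_i|Z_{-i}]=0$, and that changing any one variable other than $Z_i$ changes $g_i$ by at most $\beta$. Then, for $\iota\ge2$,
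$$\Big\|\sum_ig_i\Big\|_{L^\iota}\le12\sqrt2\,\iota N\beta\lceil\log_2N\rceil .\tag{A.4}$$

## B Proofs in Section 3

Let $(\pi_1,\pi_2)$ be the saddle point for $q$. Each component is the Gibbs response to the other, so
$$\varphi_q(\pi_1',\pi_2)=\mathrm{val}(q)-\tau\,\mathrm{KL}(\pi_1'\|\pi_1),\qquad\varphi_q(\pi_1,\pi_2')=\mathrm{val}(q)+\tau\,\mathrm{KL}(\pi_2'\|\pi_2).$$
Let $(\hat\pi_1,\hat\pi_2)$ be the saddle point for $\hat q$, and form the hybrids $\pi^+=\hat\pi_1\otimes\pi_2$ and $\pi^-=\pi_1\otimes\hat\pi_2$. Evaluating $\varphi_{\hat q}-\varphi_q$ at each hybrid gives
$$\langle\pi^\pm,\hat q-q\rangle=\mathrm{val}(\hat q)-\mathrm{val}(q)\pm\tau K^\pm ,\tag{B.1}$$
with $K^\pm$ as in (A.2). Related identities for matrix games appear in [19].

### B.1 Proof of Lemma 1

**(a).** Let $\Delta=\|\hat q-q\|_\infty$. By (B.1), $|\mathrm{val}(\hat q)-\mathrm{val}(q)|\le\Delta$. Subtracting the two identities and using (A.1) and (A.2) gives $\tau K\le2\Delta\sqrt K$. Thus
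$$\|\pi[\hat q]-\pi[q]\|_1\le2\sqrt K\le4\Delta/\tau .$$
The vector paired with $\pi[q]$ in $\Phi$ has entries in $[0,\tau]$. Therefore
$$|\Phi^v(z)-\Phi^v(z')|\le\gamma\|z^v-z'^v\|_\infty,\qquad|\Phi^u(z)-\Phi^u(z')|\le\gamma\|z^u-z'^u\|_\infty+2\gamma\|z^v-z'^v\|_\infty .$$
This gives the Lipschitz bound. For $\|(v,u)\|_*=\max\{|v|,|u|/(4H)\}$, the contraction factor is $\gamma(1+\frac1{2H})\le1-\frac1{2H}$.

**(b).** Continuity shows that $\mathcal T_P$ preserves compactness. Minkowski averages, unions and convex hulls do not increase Hausdorff distances. So $\mathcal T_P$ is a contraction by (a), and it has a unique fixed point $\mathcal C$.

For any strategy, let $\Delta$ be the supremum over nodes of the $\|\cdot\|_*$-distance from $y(h)$ to $\mathcal C(s)$. By convexity, $\mathbb E[y(h')|h,a]$ is within $\Delta$ of $P_x\mathcal C(s,a)$. Then (3.1) gives $\Delta\le(1-\frac1{2H})\Delta$. Hence $\Delta=0$ and $\mathcal C_P\subseteq\mathcal C$.

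Conversely, any target in $\mathcal C(s)$ is a finite mixture of points $\Phi_{s,x}(z)$, where $z_a=\sum_{s'}P_x(s'|s,a)c_{a,s'}$ and $c_{a,s'}\in\mathcal C(s')$. Let the signal select a component, play its $x$, and continue with target $c_{a,s'}$. The selected points solve (3.1). By (a), that equation has only one $Y$-valued solution, so they are the true labels. Hence $\mathcal C\subseteq\mathcal C_P$. ∎

### B.2 Proof of Lemma 2

Write $\hat y=(\hat v,\hat u)$ and $e(h,a)=\gamma\big(z(h,a)-\mathbb E[\hat y(h')|h,a]\big)$. Both coordinates of $e$ are at most $\eta\le1$ in absolute value. Put
$$\hat q(h,a)=r_x(s,a)+e^v(h,a)+\gamma\,\mathbb E[\hat v(h')|h,a],$$
so that $\hat v(h)=\mathrm{val}(\hat q(h,\cdot))$. Let $\hat\pi(h)=\pi[\hat q(h,\cdot)]$, let $\pi$ be the true response, and form $\pi^\pm$ at each node.

**Drift conditions.** The saddle inequalities for $\hat q$, together with $\tau\ln|\mathcal A|\le1$, give $\langle\pi^+,\hat q\rangle\ge\hat v-1$ and $\langle\pi^-,\hat q\rangle\le\hat v+1$. Hence
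$$\gamma\,\mathbb E^{\pi^+}[\hat v(h')|h]\ge\hat v(h)-3,\qquad\gamma\,\mathbb E^{\pi^-}[\hat v(h')|h]\le\hat v(h)+2 .$$
So Lemma 8 applies to $(\hat v,e^v)$ under both hybrids.

**The lower-level value.** We have $\hat q-q=e^v+\gamma\mathbb E[(\hat v-v)(h')|h,a]$. Unroll (B.1) from a node $h$ and apply the chain rule. With $\mathcal E=\sum_{t\le T}e^v(h_t,a_t)$, this yields
$$\mathbb E^{\pi^\pm}\mathcal E=\hat v(h)-v(h)\pm\tau K^\pm .\tag{B.2}$$
Here $K^\pm$ refers to the laws of stopped trajectories. It is finite because all action probabilities are bounded away from zero. Since $K^\pm\ge0$, Lemma 8 gives $|\hat v(h)-v(h)|\le5\eta$.

**The response.** Subtract the two identities in (B.2). By (A.1), (A.2) and Lemma 8,
$$\tau K=\mathbb E^{\pi^+}\mathcal E-\mathbb E^{\pi^-}\mathcal E\le16\eta\sqrt K .$$
Thus $d(\pi,\hat\pi)\le\sqrt K\le16\eta/\tau$.

**The leader's value.** Let $R=\frac\tau H\sum_{t\le T}\ell_{x_t}(s_t,a_t)$. Its $L^2$ norm is at most $\sqrt2\,\tau$ under any policy. We have
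$$u(h)=\mathbb E^\pi R,\qquad\hat u(h)=\mathbb E^{\hat\pi}R+\mathbb E^{\hat\pi}\sum_{t\le T}e^u(h_t,a_t).$$
The recursion for $\hat u$ gives $\gamma\mathbb E^{\hat\pi}[\hat u(h')|h]\ge\hat u(h)-2$. By Lemma 8, the last expectation is at most $5\eta$ in absolute value. Now (A.1) gives
$$|\hat u(h)-u(h)|\le\frac{16\eta}\tau\cdot2\sqrt2\,\tau+5\eta\le51\eta .\qquad∎$$

## C Proofs in Section 4

### C.1 Proof of Lemma 3

Let $\zeta=c\xi/H^2$ for a small constant $c$, and let $\Theta'\supseteq\Theta$ be a $(\zeta/H)$-net of directions. Start from $\mathcal C_0(s)=\{0\}$ and repeat the following steps.

1. For each $x$ in a net of $\mathcal X_s$ and each $a$, list the points of a $\zeta$-grid of $Y$ that lie within $\zeta$ of $P_x\mathcal C_t(s,a)$. Each test is a linear program.
2. For each $\theta\in\Theta'$, choose $x$ and one listed point $z_a$ per action so as to maximize $\langle\theta,\Phi_{s,x}(z)\rangle$ within $O(\zeta)$.
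3. Let $\mathcal C_{t+1}(s)$ be the convex hull of the chosen labels.

The net of $\mathcal X_s$ is taken fine enough that restricting to it moves labels by at most $\zeta$. Such a net exists by uniform continuity. Under Assumption 1(a) it has polynomial size, by the Lipschitz estimates in B.1.

The support functions of $\mathcal C_{t+1}$ and $\mathcal T_P\mathcal C_t$ differ by $O(\zeta)$ on $\Theta'$. They are $H$-Lipschitz, so they differ by $O(\zeta)$ on the whole sphere. The two families are therefore $O(\zeta)$-close in Hausdorff distance. By Lemma 1, after $O(H\log(H/\zeta))$ iterations the sup-norm distance to $\mathcal C_P$ is $O(H^2\zeta)$. For small $c$, the choices made in one further iteration satisfy (4.1).

For fixed $|\mathcal A|$, step 2 is done by enumeration. Evaluating $\Phi$ is a convex-concave problem, and inverse-polynomial accuracy suffices because it changes the tolerances in (4.1) and (4.2) negligibly.

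For a single follower with many actions, each listed point gives a pair
$$q_a=r_x(s,a)+\gamma z_a^v,\qquad w_a=\tfrac\tau H\ell_x(s,a)+\gamma z_a^u\in[0,1].$$
Enumerate the action and listed point that attain $\bar q=\max_aq_a$, and discard all points with larger $q_a$. Then
$$\Phi=\Big(\bar q+\tau\ln\frac{\Sigma_1}{|\mathcal A|},\ \frac{\Sigma_2}{\Sigma_1}\Big),\qquad\Sigma_1=\sum_ae^{(q_a-\bar q)/\tau},\qquad\Sigma_2=\sum_ae^{(q_a-\bar q)/\tau}w_a .$$
Since $1\le\Sigma_1\le|\mathcal A|$ and $0\le\Sigma_2\le\Sigma_1$, the label is $O(1)$-Lipschitz in $(\Sigma_1,\Sigma_2)$. Round each summand to a multiple of $\zeta/|\mathcal A|$. Dynamic programming over the actions finds all $O(|\mathcal A|^4/\zeta^2)$ attainable rounded pairs, with one witness for each. The best witness solves step 2. ∎

### C.2 Proof of Lemma 4

Fix $(s,\theta,a)$ and write $z=z_a(s,\theta)$. For $\theta'\in\Theta$, let $\mathcal B_{\theta'}$ be the box with center $\sum_j\mu_j\,p_j'\cdot y(\cdot,\theta')$ and half-widths $\alpha\sum_j\mu_j\,\mathrm{sd}_{p_j'}(y^i(\cdot,\theta'))+b$. Program (4.2) is feasible if $z$ lies in the convex hull of these boxes. By separation, it suffices to find, for each $\vartheta$ with $\|\vartheta\|_1=1$, a box whose support function at $\vartheta$ is at least $\langle\vartheta,z\rangle$.

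Choose $\theta'\in\Theta$ within $\xi/H$ of $\vartheta$. Put $W=W_P(\cdot,\theta')$ and $f=\langle\vartheta,y(\cdot,\theta')\rangle$. By (4.1), $\|f-W\|_\infty\le2\xi$. Using (4.1) and then the hypothesis,
$$\begin{aligned}\langle\vartheta,z\rangle&\le\sum_j\mu_j\,p_j\cdot W+2\xi\\&\le\sum_j\mu_j\big[p_j'\cdot W+\alpha\,\mathrm{sd}_{p_j'}(W)\big]+b-4\xi\\&\le\sum_j\mu_j\big[p_j'\cdot f+\alpha\,\mathrm{sd}_{p_j'}(f)\big]+b .\end{aligned}$$
Since $\mathrm{sd}(f)\le\sum_i|\vartheta_i|\,\mathrm{sd}(y^i(\cdot,\theta'))$, the last line is at most the support function of $\mathcal B_{\theta'}$ at $\vartheta$. ∎

### C.3 Proof of Lemma 5

Condition on the samples of the other rows and drop the index $j$. Let $Z_1,\dots,Z_N$ be the samples of this row, and let $F=W_{\hat P}(\cdot,\theta)$.

Replacing one sample changes $\hat p$ by at most $2/N$ in $\ell_1$. For any strategy, its labels under the new model are then $(0,2H/N)$-consistent under the old one. By Lemma 2, they change by at most $\omega=102H^2/N$. Taking the supremum over strategies, $F$ also changes by at most $\omega$ in the sup norm.

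Define
$$\bar F=\mathbb EF,\qquad G_i=\mathbb E[F|Z_{-i}]-\bar F,\qquad g_i=G_i(Z_i)-p\cdot G_i .$$
Since $\|F-\bar F-G_i\|_\infty\le\omega$,
$$|(\hat p-p)\cdot F|\le|(\hat p-p)\cdot\bar F|+\frac1N\Big|\sum_ig_i\Big|+2\omega .\tag{C.1}$$

The vector $G_i$ has mean zero and is independent of $Z_i$. Thus the $g_i$ satisfy the hypotheses of (A.4) with $\beta=2\omega$. By Markov's inequality, the middle term of (C.1) is $O(\omega\iota^2)$ except with probability $e^{-\iota}$.

The vector $\bar F$ is deterministic. By Bernstein's inequality, the first term is at most $\sqrt{2\iota/N}\,\mathrm{sd}_p(\bar F)+2H\iota/N$ except with probability $2e^{-\iota}$.

Finally, McDiarmid's inequality gives $\|F-\bar F\|_\infty\le\omega\sqrt{N\iota/2}$ except with probability $2|\mathcal S|e^{-\iota}$. Replacing $\mathrm{sd}_p(\bar F)$ by $\mathrm{sd}_p(F)$ therefore costs at most $\omega\iota$. All additive terms are $O(H^2\iota^2/N)$, so their sum is at most $b_0$ for large $C_0$. ∎

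### C.4 Proof of Lemma 6

Take a union bound over rows and over $\theta\in\Theta$. With probability at least $1-\delta$, all of the following hold:

- the conclusion of Lemma 5;
- (A.3) for the first batch and the functions $W_P(\cdot,\theta)$;
- (A.3) for the second batch and the functions $W_{\hat P}(\cdot,\theta)$ and $y^i(\cdot,\theta)$, which are independent of that batch.

We use $\alpha_0^2H\le b_0$ and $\xi\le b_0$ throughout.

**Feasibility.** For $W=W_{\hat P}(\cdot,\theta)$,
$$(\hat p_j-\tilde p_j)\cdot W\le2\alpha_0\,\mathrm{sd}_{p_j}(W)+2b_0\le2\alpha_0\,\mathrm{sd}_{\tilde p_j}(W)+4b_0 .$$
Lemma 4, applied to $(\hat P,\tilde P)$, shows that step 3 is feasible.

**(a).** Replace $\tilde p_j$ by $p_j$ on both sides of (4.2). By (A.3), the inequality remains true with $\alpha=3\alpha_0$ and $b=13b_0$. The table's labels are thus $(3\alpha_0,13b_0)$-consistent in the true model, and Lemma 2 applies.

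**(b).** For the analysis only, take a table with labels $y^\circ$ for the true model. For $W=W_P(\cdot,\theta)$,
$$(p_j-\hat p_j)\cdot W\le\alpha_0\,\mathrm{sd}_{\hat p_j}(W)+2b_0 .$$
Lemma 4, applied to $(P,\hat P)$, gives a controller for which $y^\circ$ is $(\alpha_0,8b_0)$-consistent under $\hat P$. By Lemma 2, $\mathcal C_{\hat P}(s)$ contains a point within $51\eta_N$ of $y^\circ(s,\theta)$. Using (4.1) for both tables,
$$\langle\theta,y(s,\theta)\rangle\ge W_{\hat P}(s,\theta)-\xi\ge W_P(s,\theta)-51\eta_N-2\xi .$$
Since $\xi\le\eta_N$, this proves (b). ∎

## D Proofs in Section 5

### D.1 Proof of Lemma 7

The map (5.1) takes values in $Y$ and is a $\gamma$-contraction in the sup norm. This gives Lemma 1(a).

For Lemma 2, fix a coordinate $i$ and define $e$ as in B.2. Let $\pi$ and $\hat\pi$ attain the maximum in (5.1) at each node, for $y$ and $\hat y$ respectively. Evaluate each maximum at the other maximizer and unroll. This gives
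$$\mathbb E^{\pi}\sum_{t\le T}e^i(h_t,a_t)\le\hat y^i(h)-y^i(h)\le\mathbb E^{\hat\pi}\sum_{t\le T}e^i(h_t,a_t).$$
Every element of $\Pi^i$ is feasible in (5.1), so both policies satisfy $\gamma\mathbb E[\hat y^i(h')|h]\le\hat y^i(h)+2$. Lemma 8 bounds both sides by $5\eta$ in absolute value.

The remaining proofs use only Lemmas 1(a) and 2, continuity, and $Y\subseteq[-H,H]^k$. The planner also needs a net of recommendations. For fixed $n$ and $|\mathcal A|$ this net has polynomial size, since entropy is Hölder continuous. ∎

### D.2 Proof of Theorem 2

Choose $N$ so that $\eta:=\eta_N\le\epsilon/(212n)$, and work on the event of Lemma 6. For a law $\kappa_0$ of the initial memory, define the predicted label
$$\bar y(\kappa_0)=\sum_{s,\theta}\rho(s)\kappa_0(\theta)\,y(s,\theta).$$
The true expected label is within $51\eta$ of it.

By Lemma 6(b) and the mesh of $\Theta$, the convex set of predicted labels has support function at least $\rho\cdot W_P(\cdot,\vartheta)-55\eta$ for every $\|\vartheta\|_1=1$. Hence the expected label of any strategy is within $55\eta$ of some predicted label. The function $\psi$ is linear in the label, with coefficients of $\ell_1$ norm $2n$.

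For (a), maximize the predicted value of $J-\lambda\psi$. The loss is at most $106\eta(1+2n\lambda)\le(1+\lambda)\epsilon$.

For (b), maximize the predicted $J$ subject to the predicted $\psi$ being at most $\psi_0+110n\eta$. Every strategy with $\psi\le\psi_0$ has a feasible predicted label within $55\eta$ of its own. The output therefore loses at most $106\eta$ in $J$ and has $\psi\le\psi_0+212n\eta$. ∎

## E Proofs in Section 6

Write $\mathrm{sig}(t)=1/(1+e^{-t})$. Its slope is at most $\frac14$ everywhere and at least $\frac15$ on $[0,\frac12]$.

### E.1 Proof of Theorem 3

**The instance.** We place a follower's decision in front of the self-loop construction of [15]. Put
$$\Delta=\frac{2560\,\tau\epsilon}{H^3},\quad v_0=\frac1{1-\gamma^2},\quad v_1=\frac1{1-\gamma(\gamma+\Delta)},\quad\beta=\gamma\Delta v_0,\quad g=v_1-v_0=\beta v_1 .$$
For small $c$ we have $\Delta\le1/(2H)$ and $v_0,v_1\in[H/2,H]$. It follows that $\Delta H^2/8\le g\le\Delta H^2$ and $\beta H\le2g$. We may also assume $g/\tau\le1/64$.

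The initial state is uniform on $c_1,\dots,c_m$. The dynamics are as follows.

- At $c_i$ there is no reward. The follower moves either to $w_i$ or to $o$.
- State $o$ is absorbing. It pays $(1-\gamma)v_0$ to the follower and $0$ to the leader.
- State $w_i$ pays $1$ to both. Under leader action $l\in[L]$, the state remains $w_i$ with probability $\gamma+\Delta\mathbf 1\{l=l_i\}$. Otherwise it moves to an absorbing state that pays $1$ to the leader and $0$ to the follower.

The hidden indices $l_i$ are independent. Each equals $0$ with probability $\frac12$ and is otherwise uniform on $[L]$.

Let $V_i$ be the follower's expected value on entering $w_i$, given the first signal. The leader's return from $c_i$ is $\gamma H\,\mathbb E\,\mathrm{sig}(\gamma(V_i-v_0)/\tau)$. Under every strategy $V_i\in[v_0,v_1]$, and $V_i=v_0$ if $l_i=0$. If $l_i\ne0$, the static choice $l_i$ attains $v_1$. The loss $\mathcal R$ against the static optimum therefore satisfies
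$$\frac H{20\tau}\cdot\frac1m\sum_{i:\,l_i\ne0}(v_1-\mathbb EV_i)\le\mathcal R\le\frac{Hg}{4\tau}.\tag{E.1}$$

**History dependence does not help.** The follower knows $l_i$, so a strategy could try to read it from the follower's actions. We bound the gain from doing so.

Suppose $l_i=l\ne0$ and start at a node entering $w_i$. Let $F=\sum_{t\le T}x_t(l)\mathbf 1\{s_t=w_i\}$, where $x_t(l)$ is the probability of leader action $l$. Telescoping against $v_0$ shows that a follower policy $\pi$ has value
$$v_0+\beta\,\mathbb E^\pi F-\tau\,\mathrm{KL}(\pi\|\mathrm{unif}).$$
Put $d=d(\pi,\mathrm{unif})$. Since $F\le T+1$, (A.1) bounds this value by
$$v_0+\beta\,\mathbb E^{\mathrm{unif}}F+2\sqrt2\,\beta Hd-\tau d^2\le v_0+\beta\,\mathbb E^{\mathrm{unif}}F+8g^2/\tau .$$

Let $\mathbb E^\circ$ refer to running the strategy from its entry into $w_i$, against uniform follower actions and with the state held at $w_i$. This expectation includes the initial signals. Define
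$$f_i(l)=v_1^{-1}\sum_{t\ge0}\big(\gamma(\gamma+\Delta)\big)^t\,\mathbb E^\circ x_t(l).$$
Then $f_i$ is a probability vector determined by the strategy alone. Each survival probability is at most $\gamma+\Delta$, so the average of $\mathbb E^{\mathrm{unif}}F$ over entering nodes is at most $v_1f_i(l)$. Using $8g/\tau\le\frac18$,
$$v_1-\mathbb EV_i\ge g\big(\tfrac78-f_i(l_i)\big).\tag{E.2}$$

**Information.** Let $M_{i,l}$ count the samples taken at $w_i$ with leader action $l$, and let $\mathbb E_{i,l}$ condition on $l_i=l$. One such sample contributes at most $4H\Delta^2$ to the divergence between $l_i=0$ and $l_i=l$. The chain rule and Pinsker's inequality give
$$\mathbb E_{i,l}f_i(l)\le\mathbb E_{i,0}f_i(l)+\sqrt{2H\Delta^2\,\mathbb E_{i,0}M_{i,l}} .$$
Since $\Pr(l_i=0)=\frac12$, we have $\sum_{i,l}\mathbb E_{i,0}M_{i,l}\le2M$. If $M\le mL/(256H\Delta^2)$, then Jensen's inequality gives
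$$\frac1{mL}\sum_{i,l}\mathbb E_{i,l}f_i(l)\le\frac1L+\sqrt{\frac{4H\Delta^2M}{mL}}\le\frac58 .$$
By (E.1) and (E.2), $\mathbb E\mathcal R\ge Hg/(160\tau)$.

On the other hand, $\epsilon\le Hg/(320\tau)$. The algorithm's guarantee and (E.1) then imply $\mathbb E\mathcal R\le(\frac1{320}+\frac1{400})Hg/\tau$, a contradiction. Hence
$$M>\frac{mL}{256H\Delta^2}=\Omega\Big(\frac{DH^5}{\tau^2\epsilon^2}\Big).\qquad∎$$

### E.2 Proof of Theorem 4

Both parts use absorbing states $w_1,\dots,w_m$. At $w_i$ the leader's action, $0$ or $1$, is the follower's reward, and the leader earns nothing. A static leader plays $1$ with some probability $x_i$. Since $\gamma H=1$, moving to $w_i$ adds exactly $x_i$ to the follower's action value.

**(a).** Take a graph on $[m]$, with $m\ge5$, whose largest independent set has size $\alpha^*$. Let $\tau=1/(8\lceil\log_2(m+1)\rceil)$, so that $e^{-1/(4\tau)}\le m^{-2}$. The initial state is uniform on $c_1,\dots,c_m$. At $c_i$ the follower picks $a\in\{0,\dots,m\}$.

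- If $a=i$, it receives $0$ and moves to $w_i$.
- If $a$ is a neighbor of $i$, it receives $\frac12$ and moves to $w_a$.
- Otherwise it receives $\frac12$ and moves to a sink with no rewards.

The leader earns $1$ exactly when $a=i$ is played at $c_i$. There are $2m+1$ states.

Let $x$ be the indicator of a maximum independent set. At each vertex $i$ of that set, action $i$ leads all others by $\frac12$. Hence $mJ(x)\ge\alpha^*(1-m^{-3})$.

Conversely, for any $x$ the set
$$I(x)=\{i:\ x_i\ge x_a+\tfrac14\text{ for all neighbors }a\text{ of }i\}$$
is independent. For $i\notin I(x)$, some action leads action $i$ by at least $\frac14$, so action $i$ has probability at most $m^{-2}$. Hence $mJ(x)\le|I(x)|+1/m$.

A static solution with additive error $1/|\mathcal S|<1/(2m)$ thus has $|I(x)|>\alpha^*-1$, and yields a maximum independent set. A solution within a factor $R$ has $\max\{1,|I(x)|\}\ge\alpha^*/(4R)$. Approximating $\alpha^*$ within $m^{1-c}$ is NP-hard for every $c>0$ [20], which proves (a).

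**(b).** Add a single initial state, at which the leader has actions $j\in[m]$. The follower chooses between moving according to an unknown $p_j\in\Delta([m])$ and moving according to the uniform law $U$. The leader earns $1$ if the follower makes the first choice. There are $m+1$ states and $2m+1$ rows. A static leader with mixed initial action $\lambda$ earns
$$J=\mathrm{sig}\Big(\sum_j\lambda_j\,(p_j-U)\cdot x\Big).$$
Moreover, $\max_{x\in[0,1]^m}(p_j-U)\cdot x=\mathrm{TV}(p_j,U)$.

We use the lower bound for tolerant uniformity testing ([21]; [22, Theorem 1.1]). For a small constant $c_*>0$, distinguishing $\mathrm{TV}(p,U)\le c_*/100$ from $\mathrm{TV}(p,U)\ge c_*$ with probability $4/5$ requires $\Omega(m/\log m)$ samples.

Consequently, for some $N_0=\Omega(m/\log m)$, there are priors $\Pi_0$ and $\Pi_1$ on these two classes whose laws of $N_0$ samples are within $\frac1{10}$ in total variation. Otherwise the minimax theorem would give a test whose acceptance probabilities on the two classes are separated by $\frac1{10}$. Repeating that test a constant number of times would violate the lower bound.

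Draw $j^*$ uniformly from $[m]$. Draw $p_{j^*}$ from $\Pi_1$ and the other rows independently from $\Pi_0$. Suppose the algorithm takes at most $mN_0/10$ samples. Let $\mathcal G$ be the event that it samples row $j^*$ at most $N_0$ times and outputs $\lambda_{j^*}<c_*/3$.

If $p_{j^*}$ were drawn from $\Pi_0$ as well, the run would be independent of $j^*$. Markov's inequality would then give $\Pr(\mathcal G)\ge\frac9{10}-\frac3{c_*m}$. The event depends on row $j^*$ only through its first $N_0$ samples. In the actual experiment, therefore, $\Pr(\mathcal G)\ge\frac8{10}-\frac3{c_*m}$.

The static optimum is at least $\mathrm{sig}(c_*)\ge\frac12+\frac{c_*}5$. On $\mathcal G$, however,
$$J\le\frac12+\frac14\Big(\frac{c_*}{100}+\frac{c_*}3\Big)<\frac12+\frac{c_*}{10}.$$
With $\epsilon_0=c_*/10$ and large $m$, the algorithm fails with probability greater than $\frac13$. It therefore needs $\Omega(mN_0)=\Omega(|\mathcal S|^2/\log|\mathcal S|)$ samples. ∎
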